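# When Does Thompson Sampling Collude?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players repeat a finite game, and each runs Gaussian Thompson sampling on her own payoffs. Xiong, Chen and Gao proved that two such players converge to the Nash equilibrium under a payoff stability condition. We replace that condition with an iterated linear test. It applies to any number of players, and a game can pass it without having a single dominated action. In every finite game, the actions that the test removes are almost surely played $O(\log n)$ times in $n$ rounds. If one profile remains, play converges to it, and we find the exact rate. We then show that a unique pure equilibrium is not enough, even for two players in a dominance-solvable game. On an open set of such games, for all prior means and with positive probability, the players spend a fraction of rounds tending to one at a non-equilibrium profile that both prefer to the equilibrium.

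## 1 Introduction

Firms often delegate repeated decisions to bandit algorithms that take no account of competitors. When several such algorithms meet, they may settle on outcomes that pay every firm more than competition does. This has been documented for Q-learning (Calvano et al., 2020) and for UCB (Hansen et al., 2021).

Xiong, Chen and Gao (2024) examined Thompson sampling from this point of view. They consider a two-player game $(A,B)$ with no ties and a unique pure Nash equilibrium $(1,1)$. They assume that, for all rows $i\ne \ell$,

$$\max_m|A_{i1}-A_{im}|+\max_m|A_{\ell1}-A_{\ell m}|<|A_{i1}-A_{\ell1}|, \tag{1}$$

and that the columns of $B$ satisfy the analogous condition. Their main theorem states that the posteriors then converge almost surely to the payoffs against the equilibrium actions.

Condition (1) is demanding. It implies $\min_jA_{1j}>\max_jA_{ij}$ for every $i\neq1$, so the equilibrium action wins every comparison, whenever the two actions are tried. For games violating (1), their evidence comes from finite simulations. This leaves the following question.

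> *How far does convergence extend, and can two Thompson samplers collude forever in a game with an unambiguous equilibrium?*

### 1.1 A Motivating Example

Let $M$ be a large constant, and consider

$$A=\begin{pmatrix}0&-M^4&M^4&-3\\1&-M^2&-1&-2\\-1&1&-M&-4\\-2&-2&-2&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&-2&-3/2&-1\\-1&1&-2&2\\-M^4&-2&1&-1\\-2&-3&-4&-1\end{pmatrix}. \tag{2}$$

Iterated strict dominance removes column 2, row 3, column 3, row 1, column 1 and row 2, in this order. Hence $(4,4)$ is the unique Nash equilibrium and the unique correlated equilibrium. It pays each player $-1$. The profile $(1,1)$ pays each player $0$, but Player 1 gains a full unit by deviating from it.

We prove that, with positive probability, the frequency of $(1,1)$ tends to one. Player 1 discovers the deviation infinitely often. Each discovery sets off a short exchange of punishments, after which the deviation looks unprofitable for an exponentially long time. The first punishment uses column 2, which is strictly dominated.

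### 1.2 Our Contributions

**A weaker condition for convergence.** We introduce *jointly overwhelmed* sets. These are sets of actions, possibly belonging to different players, that cannot all earn their owners' security levels at once. Theorem 1 shows that Thompson sampling abandons every action removed by iterated deletion of such sets. It contains the theorem of Xiong, Chen and Gao and extends it in four ways:

- It allows any number of players and sub-Gaussian noise.
- It requires no dominance relation among actions.
- It restricts play even when several profiles survive.
- It gives the exact number of non-equilibrium plays to first order when one profile survives.

**Permanent collusion between two players.** Theorem 2 shows that condition (1) cannot be dropped, and that dominance solvability cannot replace it. The failure is robust to small changes in the payoffs and occurs for all prior means. Corollary 1 shows that any two-player game can be made to fail in this way by adding six actions that iterated dominance removes.

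### 1.3 Literature Review

The closest work is Xiong, Chen and Gao (2024), whose model we use. Banchio and Mantegazza (2023) explain collusion between memoryless Q-learners through correlated value estimates. Douglas et al. (2024) relate collusion between bandit algorithms to synchronized play. Our punishment phases resemble the price wars of Green and Porter (1984), although no player intends them.

Several classes of learners are known to respect iterated dominance. Bichler et al. (2024) show that mean-based algorithms converge to correlated rationalizable actions, and Thompson sampling reaches equilibrium in their Bertrand experiments. Nisan and Zerah (2026) prove an elimination theorem for domination-avoiding agents. Theorem 2 shows that Thompson sampling has no such guarantee, even on average over time. O'Donoghue et al. (2021) and Abe et al. (2026) study posterior sampling of a whole zero-sum payoff matrix, which requires observing both players' actions.

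The notion of a single overwhelmed action, and its iterated deletion, is due to Friedman and Shenker (1998). Sarin and Vahid (1999) connected payoff-based assessments with maxmin choices. We borrow a comparison of sampling probabilities from Agrawal and Goyal (2017). The constant in our rate is the one Fan and Glynn (2022) obtained for a single agent.

## 2 Games with Thompson Sampling

### 2.1 Problem Formulation

There are $P\ge2$ players, with disjoint action sets of size at most $K$ and mean payoffs $u_p$. In round $n$ a profile $s_n$ is played, and player $p$ observes only the reward $u_p(s_n)+\xi_{p,n}$. The noise variables are independent standard normals. For Theorem 1 it suffices that, given the past and the current samples, they are centered and sub-Gaussian with a fixed constant.

Let $N_{a,n}$ count the plays of action $a$ in the first $n$ rounds. We attach three quantities to $a$:

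- its *weight* $\nu_{a,n}=1+N_{a,n}$;
- its *total* $R_{a,n}$, an arbitrary prior mean plus the sum of its rewards;
- its *mean* $x_{a,n}=R_{a,n}/\nu_{a,n}$.

In round $n+1$, each player draws

$$\theta_a=x_{a,n}+Z_{a,n+1}/\sqrt{\nu_{a,n}}$$

for each of her actions and plays the one with the largest sample. The $Z$'s are independent standard normals. For two players, this is Algorithm 1 of Xiong, Chen and Gao. We often omit the time index.

### 2.2 Game Dynamics

Given the first $n$ rounds, let $\varphi_{a,n}$ be the probability that $a$ is played next. Let $\mu_{a,n}$ be its expected payoff against the other players' next actions. The players randomize independently. Therefore, given the past and that $a$ is played, both $\xi$ and $\zeta=\text{reward}-\mu_{a,n}$ are centered and sub-Gaussian. We call them the *errors* of that play.

Write $\bar\Phi$ for the standard normal tail. Comparing $a$ with another action $b$ of the same player gives

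$$\varphi_a\le\bar\Phi\left(\frac{x_b-x_a}{\sqrt{1/\nu_a+1/\nu_b}}\right). \tag{3}$$

If all her other means are at most $m$, each of her other samples is below $m$ with probability at least $1/2$. Hence

$$\varphi_a\ge2^{-K}\,\bar\Phi\big((m-x_a)\sqrt{\nu_a}\big). \tag{4}$$

### 2.3 Assumptions and System Equilibrium

Let $S=\prod_pS_p$ be a product of action sets. The *security level* of player $p$ in $S$ is

$$v_p(S)=\max_{a\in S_p}\min_{s_{-p}\in S_{-p}}u_p(a,s_{-p}).$$

A maximizer is called a *security action*.

**Definition.** A set $X\subseteq\bigcup_pS_p$ is *jointly overwhelmed* in $S$ if there are numbers $\lambda_a>0$, $a\in X$, such that every profile $s\in S$ using at least one action of $X$ satisfies

$$\sum_{p:\,s_p\in X}\lambda_{s_p}\big(u_p(s)-v_p(S)\big)<0. \tag{5}$$

By linear programming duality, this says that no lottery over those profiles gives each action of $X$ that it uses a conditional payoff of at least its owner's security level.

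An *elimination sequence* starts from the full game and repeatedly deletes a jointly overwhelmed set. Security levels are recomputed after each deletion.

**Assumption 1.** Some elimination sequence leaves a single profile $s^*$.

The hypotheses of Xiong, Chen and Gao imply Assumption 1. Under them, each non-equilibrium action satisfies (5) on its own.

Our second assumption describes a family of two-player games in which collusion occurs.

**Assumption 2.** Name the first three rows $c_1,w_1,w_3$ and the first three columns $c_2,w_2,w_4$.

(a) The upper-left $3\times3$ blocks of $A$ and $B$ are obtained from

$$\begin{pmatrix}0&-M^4&M^4\\1&-M^2&-1\\-1&1&-M\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&-1&-1\\-1&1&-1\\-M^4&-1&1\end{pmatrix}$$

by multiplying each entry by its own factor in $[1,2]$.

(b) $A_{ij}<0$ for $i\ge4$ and $j\le3$, and $B_{1j}<0$ for $j\ge4$.

All other entries are unrestricted. We call $c_1,c_2$ *cooperative*, the six named actions *core*, and the remaining actions *extra*.

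## 3 Main Results

### 3.1 Preliminary Results

The following lemmas are proved in Appendix A.

**Lemma 1 (Equilibria survive).** An elimination sequence never deletes an action used by a correlated equilibrium, and security levels do not decrease along it. Under Assumption 1, $s^*$ is a strict Nash equilibrium and the only correlated equilibrium.

**Lemma 2 (Exploration and averaging).** Almost surely, every action $a$ is played infinitely often, and $x_{a,n}$ differs by $o(1)$ from the average of $\mu_a$ over its plays.

**Lemma 3 (Regular paths).** Fix $\eta>0$. There is a constant $C$ such that, almost surely, the following hold for every action and all large $t$ and $k$.

- **(G1)** $|Z_{a,t}|\le\sqrt{6\log t}$.
- **(G2)** For every $j$, the errors of either kind in the plays that take the weight from $k$ to $k+j$ have a sum of absolute value at most $\eta j+C\log k$.
- **(G3)** The sum of $\varphi_a$ over the rounds that $a$ spends at weight $k$ is at most $1+3\log k$.
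- **(G4)** The errors $\xi$ of the plays of $a$ up to time $t$ have a sum of absolute value at most $t^{2/3}$.

Moreover, condition on any history at which all weights are at least $k_0$, and start the sums there. Then (G1)–(G4) hold at all later times with a probability that tends to one as $k_0\to\infty$, uniformly in the history.

### 3.2 Main Results

**Theorem 1.** Fix any finite game, any prior means and any elimination sequence. Almost surely:

(i) Every deleted action $a$ satisfies $\varphi_{a,n}\to0$ and $N_{a,n}=O(\log n)$.

(ii) If the sequence leaves a single profile $s^*$, then every action $a$ of every player $p$ satisfies $x_{a,n}\to u_p(a,s^*_{-p})$ and $1/\nu_{a,n}\to0$. For $a\ne s_p^*$, with $\Delta_a=u_p(s^*)-u_p(a,s^*_{-p})$,

$$\frac{N_{a,n}}{\log n}\to\frac2{\Delta_a^2},\qquad \varphi_{a,n}=n^{-1+o(1)}.$$

The first sentence of (ii) is the conclusion of Xiong, Chen and Gao, now under Assumption 1.

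**Theorem 2.** There is an absolute constant $M_0$ such that the following holds whenever Assumption 2 is satisfied with $M\ge M_0$. For any prior means, with positive probability,

$$\frac1n\,\#\{t\le n:s_t\ne(c_1,c_2)\}\le(\log n)^{-1+o(1)},$$

and every extra action is played $O(\log n)$ times.

The profile $(c_1,c_2)$ is not an equilibrium, since $w_1$ gains at least $1$ against $c_2$. Game (2) satisfies Assumption 2, has no ties, and is dominance solvable. Adding a constant to a player's payoffs is equivalent to shifting her prior means. The conclusion therefore holds on a nonempty open set of dominance-solvable $4\times4$ games in which both players prefer $(c_1,c_2)$ to the equilibrium.

Convergence in frequency cannot be strengthened to convergence of the choice probabilities. Suppose that these converge to $\sigma$. Lemma 2 gives $x_a\to u_p(a,\sigma_{-p})$, and (3) then shows that $\sigma$ is a Nash equilibrium. In particular, the collusive paths in the simulations of Xiong, Chen and Gao cannot converge to cooperation in that stronger sense.

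**Corollary 1.** Let $G_0$ be any finite two-player game with negative payoffs. One can add three rows and three columns so that iterated strict dominance removes the new actions and leaves $G_0$, while for any prior means both players' average payoffs converge to $0$ with positive probability.

## 4 Proof Sketches of Theorems 1 and 2

The complete proofs are in Appendices B and C.

**Convergence.** Call an action of a jointly overwhelmed set *high* if its mean is not clearly below the security level. An action can keep being played while high only if those plays roughly break even. By (5), they cannot all do so. The difficulty is that plays of low actions might supply the missing surplus. Because the players randomize independently, such plays coincide with a vanishing fraction of the high plays. Hence there are only finitely many high plays.

**Collusion.** The path repeats a cycle with three parts.

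*Step 1: A quiet phase.* While both players cooperate, an action with negative mean is tried with probability about $e^{-Q}$, where $Q=\nu x^2/2$. If $w_1$ starts with $Q=L$, it is rediscovered near time $e^L$. By then the scores of $w_2,w_3,w_4$ and of the extra columns have also risen to about $L$.

*Step 2: A short war.* The deviation lowers Player 2's cooperative mean. Among actions with equal scores, the one with the largest weight responds first to this fall. Thus $w_2$ is triggered before any extra column, even one that dominates it. Play passes through

$$(w_1,c_2),\ (w_1,w_2),\ (c_1,w_2),\ (w_3,w_2),\ (w_3,c_2),\ (w_3,w_4),\ (c_1,w_4).$$

*Step 3: Recovery.* Player 1's cooperative mean falls in the third stage and pulls the mean of $w_1$ below zero. It rises in the last stage and leaves $w_1$ behind. The powers of $M$ make the new weights and scores reproduce the old pattern at an exponentially larger size. The probabilities of failure in successive cycles are therefore summable.

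## 5 Examples

The conclusions here follow from Theorem 1 and involve no simulation.

First consider

$$A=\begin{pmatrix}1&0&0\\-1&2&-3\\-2&-3&2\end{pmatrix},\qquad B=\begin{pmatrix}1&-1&-2\\0&-3&2\\0&2&-3\end{pmatrix}.$$

Every action is the unique best reply to some action, so nothing is dominated. Both security levels are $0$. The last two rows and columns satisfy (5) with all $\lambda_a=1$. Play therefore converges to $(1,1)$. Each player uses her second and third actions asymptotically $\frac12\log n$ and $\frac29\log n$ times.

More generally, let each of $P$ firms have a default action that guarantees at least $0$. Suppose that whenever some firms leave their defaults, their payoffs have a negative sum. A single firm may still profit greatly at the others' expense. Taking all $\lambda_a=1$ shows that play converges to the default profile.

Finally, Xiong, Chen and Gao observe convergence numerically when a Gaussian sampler receives Bernoulli rewards. Their example satisfies Assumption 1, so Theorem 1 proves this observation.

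## 6 Conclusion

Independent Thompson samplers abandon actions that cannot jointly earn the security levels, but they need not abandon dominated actions. Dominance solvability is neither necessary nor sufficient for their almost sure convergence.

The two theorems do not classify all games. In particular, they do not decide convergence in every game with strictly dominant actions. The collusion result is asymptotic: the probability we obtain from a given prior may be very small, and the cycles lengthen very quickly.

## Appendix A. Proofs of Lemmas 1–3

We use three standard martingale facts.

- **Strong law.** Along any predictably selected plays of an action, the errors of the first $j$ selected plays sum to $o(j)$ almost surely.
- **Lévy's lemma.** For adapted $Y_t\in[0,1]$, the sums $\sum_{t\le n}Y_t$ and $\sum_{t\le n}\mathbb E[Y_t\mid\mathcal F_{t-1}]$ are almost surely either both bounded or asymptotically equal.
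- **Ville's inequality.** If $W_j$ is a martingale started at $0$, whose increments are conditionally sub-Gaussian with variance proxy $\sigma^2$, then

$$\mathbb P(\exists j:\ |W_j|>\eta j+y)\le2e^{-2\eta y/\sigma^2}. \tag{6}$$

**Proof of Lemma 1.** Let $\pi$ be a correlated equilibrium, supported on the current set $S$ by induction. Comparing a recommendation $a$ with a security action gives

$$\sum_{s:\,s_p=a}\pi(s)\big(u_p(s)-v_p(S)\big)\ge0.$$

Multiply by $\lambda_a$ and sum over $a\in X$. By (5), $\pi$ uses no action of $X$. Since correlated equilibria exist, every player keeps an action.

If $a\in X$ and the other players use actions outside $X$, then (5) gives $u_p(a,s_{-p})<v_p(S)$. So no security action is deleted, and security levels cannot fall. Under Assumption 1, the same inequality gives $u_p(a,s^*_{-p})<v_p(S)\le u_p(s^*)$. ∎

**Proof of Lemma 2.** By the strong law, all means are bounded along almost every path. If $\nu_a$ stayed bounded, (4) would bound $\varphi_a$ away from zero, contradicting Lévy's lemma. The strong law now gives the second claim. ∎

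**Proof of Lemma 3.** For a fixed action, (G1) fails at time $t$ with probability at most $2t^{-3}$. By (6) with $C=\sigma^2/\eta$, each bound in (G2) fails at weight $k$ with probability at most $2k^{-2}$. The probability of accumulating conditional probabilities $3\log k$ without a play is at most $k^{-3}$, which handles (G3). The sub-Gaussian martingale tail bound handles (G4), with failure probability $2e^{-t^{1/3}/(2\sigma^2)}$.

These bounds are summable and hold given any earlier history. Both assertions follow. ∎

## Appendix B. Proof of Theorem 1

**Step 1: Deleted actions end below the security level.** We show by induction that an action $a$ of player $p$ deleted from $S$ satisfies $\limsup x_{a,n}<v_p(S)$ and $\varphi_{a,n}\to0$.

Let $X$ be the set deleted from $S$, and write $v_p=v_p(S)$. Actions outside $S$ have vanishing probability by induction. By Lemma 2, a security action of player $p$ has $\liminf x\ge v_p$.

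Choose $\gamma>0$ so that (5) remains true with $v_p-3\gamma$ in place of $v_p$. Call $a\in X$ *high* when $x_a>v_p-\gamma$, and *low* otherwise. Let $\varepsilon_n$ be the sum of $\varphi_{a,n}$ over the low actions and the actions outside $S$. By (3), $\varepsilon_n\to0$.

Let $H_n$ count the rounds up to $n$ in which some high action is played. Let $\alpha_n$ be the conditional probability that round $n+1$ is such a round. Suppose that $H_n\to\infty$. Then $\sum_{t<n}\alpha_t\sim H_n$ by Lévy's lemma.

For $a\in X$, put $G_a=\nu_a(x_a-v_p+\gamma)$. A play with reward $r$ adds $r-v_p+\gamma$ to $G_a$. Write

$$G_{a,n}=G_{a,0}+G^{\rm hi}_{a,n}+G^{\rm lo}_{a,n},$$

according to the status of $a$ just before each play.

If the other players use actions of $S$ outside $X$, then $a$ earns less than $v_p-3\gamma$. Hence, for a constant $C$,

$$\mu_{a,t}-v_p+\gamma\le-2\gamma+C(\alpha_t+\varepsilon_t).$$

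Over $j$ low plays, the errors $\zeta$ and the terms $C\varepsilon_t$ sum to at most $2\gamma j+O(1)$. The sum of $\alpha_t$ over these plays has compensator at most $\sum_{t<n}\varepsilon_t\alpha_t=o(H_n)$. Therefore $\max_{m\le n}G^{\rm lo}_{a,m}\le o(H_n)$.

Just before the last high play of $a$ up to time $n$, if there is one, we have $G_a>0$. The reward of that play is $o(H_n)$ by the strong law. It follows that

$$G^{\rm hi}_{a,n}\ge-o(H_n)\qquad\text{for every }a\in X. \tag{7}$$

Now consider the rounds in which one player uses a high action and another uses a low action or an action outside $S$. By independence, such a round has conditional probability at most $P\alpha_t\varepsilon_t$. So there are $o(H_n)$ of them.

In every other round counted by $H_n$, the profile lies in $S$ and all its actions in $X$ are high. Applying the strengthened form of (5) to these rounds, and the strong law to the errors $\xi$, gives

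$$\sum_{a\in X}\lambda_aG^{\rm hi}_{a,n}\le-2\gamma\Big(\min_a\lambda_a\Big)H_n+o(H_n).$$

This contradicts (7), so there are finitely many high plays.

A high action stays high until it is played, and every action is played infinitely often. Hence every $a\in X$ is eventually low forever. This completes the induction.

**Step 2: Logarithmic counts.** Let $b$ be a security action of player $p$ in the final game. By Step 1 and Lemmas 1 and 2, there is a number $\tau$ such that $\limsup x_a<\tau<\liminf x_b$ for all her deleted actions $a$.

If $\theta_b>\tau$ and all her other samples are at most $\tau$, she plays $b$. As in Agrawal and Goyal (2017), independence gives, eventually and for some $\delta>0$,

$$\mathbb P(\text{all her samples are}\le\tau\mid\mathcal F_n)\le\frac{\mathbb P(\theta_b\le\tau\mid\mathcal F_n)}{\mathbb P(\theta_b>\tau\mid\mathcal F_n)}\,\varphi_{b,n}\le2e^{-\delta\nu_{b,n}}\varphi_{b,n}.$$

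For every fixed $\delta>0$, the sum of $e^{-\delta\nu_{b,n}}\varphi_{b,n}$ has expectation at most $\sum_ke^{-\delta k}$. By Lévy's lemma, her largest sample eventually always exceeds $\tau$.

A deleted action can then be played only when its sample exceeds its mean by a fixed amount. By (G1), this requires $\nu_a=O(\log n)$, which proves (i).

**Step 3: Exact rates.** If only $s^*$ remains, Lemma 2 gives the limits of the means and variances. For $a\ne s_p^*$ we have $\Delta_a>0$ and $\nu_a=o(\nu_{s_p^*})$. Hence (3) and (4) give

$$\varphi_a=\exp\big(-(1+o(1))\,\nu_a\Delta_a^2/2\big).$$

The sum of $\varphi_a$ over the rounds spent at weight $k$ is less than $k^{-2}$ with probability at most $k^{-2}$. By Borel–Cantelli and (G3), this sum eventually lies in $[k^{-2},1+3\log k]$.

The time spent at weight $k$ is therefore $\exp((1+o(1))k\Delta_a^2/2)$. Summing over weights gives $\log n\sim\nu_{a,n}\Delta_a^2/2$, and (ii) follows. ∎

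## Appendix C. Proof of Theorem 2

### Conventions

We first choose an absolute constant $\kappa$, specified in Step 4. We then choose $M$, the game, a large integer $k_0$ and a large initial size, in this order. Let $\gamma\in(0,1]$ be at most the absolute value of every entry in Assumption 2(b). Put $\eta=\gamma/100$ and $\beta=1/100$.

Each cycle has a size $L$, and we write $h=\log L$. The symbols $O$, $o$ and $\Theta$ refer to $L\to\infty$, with constants that may depend on all fixed parameters. The symbol $\asymp$ hides only absolute constants. The symbols $\asymp_\kappa$ and $O_\kappa$ hide constants that depend only on $\kappa$.

Write $u(a|b)$ for the payoff of $a$ against $b$. A subscript $k\in\{1,2,3,4\}$ refers to $w_k$. A subscript $c$ refers to the cooperative action of the player under discussion. The *score* of an action is

$$Q_a=\tfrac12\,\nu_a\min(x_a,0)^2.$$

A player is *nearly pure* at $b$ if she plays $b$ with probability so close to one that $|\mu_a-u(a|b)|\le\eta$ for all actions $a$ of her opponent. Suppose that $a$ has weight $\nu$, and that its next $j$ plays occur in such rounds. By (G2), their rewards sum to

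$$j\,u(a|b)\pm(2\eta j+y),\qquad y=C\log\nu. \tag{8}$$

A *truce of size $L$* is a time $t\in[L^{20},L^{22}]$ at which:

- $Q_1=L$, and $L/h\le Q_k\le L/2$ for $k=2,3,4$;
- $Lh\le\nu_k\le Lh^3$ for $k=1,2,3,4$;
- $\nu_2$, $\nu_3$ and $M\nu_4$ are within a factor $\kappa$ of each other.

Every finite action sequence has positive probability, and rewards have positive densities. So with positive probability we reach a truce of size as large as we wish, at which also:

- both cooperative totals lie in $(-1,1)$;
- every extra action has weight $k_0$;
- the extra rows have means within $\eta$ of $-\gamma$;
- each extra column $j$ has mean within $\eta$ of $B_{1j}$.

We condition on such a history and work on the event (G1)–(G4).

We show that a truce of size $L$ is followed by a truce of size at least $e^{L/2}$, after discarding events of probability $O(L^{-\delta})$ for a fixed $\delta>0$. Each discarded event is either a play in a round of small conditional probability or a large deviation of fresh random variables. Its probability bound therefore does not rely on (G1)–(G4). Each estimate below is proved up to the first time at which any of them fails, which shows that none fails.

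### Background bounds

Let $D_t$ be the number of non-cooperative plays up to time $t$. By (G4),

$$|R_{c,t}|\le O(D_t)+t^{2/3}. \tag{9}$$

We will verify two facts throughout: $D_t/t$ stays uniformly small, and extra columns are played only when Player 1 is nearly pure at $c_1$.

While these hold, the cooperative means stay close to $0$. For large $k_0$, (G2) and (3) then give the following by induction on time.

- Every extra action has mean at most $-\gamma/2$.
- Each extra column $j$ has mean within $2\eta$ of $B_{1j}$.
- The total probability of extra actions is as small as we wish. In particular, each extra row has $\mu_a\le-\gamma+\eta$.

By (G1), the extra actions have weights $O(\log t)$.

### Step 1: The quiet phase

Start from a truce of size $L$. Put $\rho=e^{-L}/\sqrt L$, and let $n$ be the first later time at which $Q_1\le L/2$. We claim that at time $n$,

$$L^{-\beta}\le\rho n\le L^\beta,\qquad |Q_k-L|\le3\beta h\quad(k=2,3,4),\qquad Q_a\ge L-3\beta h\quad(a\text{ an extra column}). \tag{10}$$

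We also claim that $\nu_2,\nu_3,\nu_4$ have changed only by factors $1+o(1)$, and that $\nu_1=O(Lh^3)$.

While the non-cooperative weights are at most $L^2$, (9) gives $|x_c|\le L^{-6}$. So (3) and (4) yield

$$\varphi_a=\Theta\big(e^{-Q_a}/\sqrt{Q_a}\big)\qquad\text{when }1\le Q_a\le2L. \tag{11}$$

While all $Q_k\ge L/(2h)$, both players are nearly pure at cooperation. Thus (8) applies to the non-cooperative actions with $y=O(h)$. By (G3) and (11), such an action spends $O(h\sqrt L\,e^{Q_a})$ rounds at each weight.

*The deviation.* Discard the event, of probability $O(L^{-\beta})$, that $w_1$ is played again before time $L^{-\beta}/\rho$.

Let $R,\nu$ be its total and weight at the truce, so that $h^{-2}\le|R|/\nu\le2h^{-1/2}$. After $j$ plays, (8) shows that its score is at most

$$\frac{(|R|+y-j/2)_+^2}{2\nu}.$$

Hence $O(Lh^{3/2})$ plays suffice to reach time $n$. During them, convexity in $j$ bounds the score by $L+o(h)-j/(4h^2)$. Summing the waiting times gives $n\le L^{o(1)}/\rho$. This proves the first part of (10).

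*Upper bounds for $w_2,w_3,w_4$.* Discard the event that one of them is played before time $L^\beta/\rho$ with score at least $L+2\beta h$. By (11), it has probability $O(L^{-\beta})$.

One play changes $R_k$ by $O(h)$. Since $|x_k|\le2h^{-1/2}$, it raises $Q_k$ by only $o(h)$. Thus $Q_k\le L+3\beta h$ throughout.

After $j$ plays, (8) shows that $|R_k|$ has grown by at least $j/2-y$. As $R_k^2\le4L\nu_k$, this forces $j=O(\sqrt{L\nu_k})=o(\nu_k)$. Consequently $Q_k\ge L/(2h)$ and $|x_k|\ge h^{-2}$ throughout.

*Lower bounds.* Let $a$ be $w_2$, $w_3$, $w_4$ or an extra column. The score is a convex function of $(R,\nu)$, with gradient $(x,-x^2/2)$ when $x<0$. By (8), its value $Q'$ after $j$ more plays satisfies

$$Q'\ge Q+|x|\Big(j\big(|u(a|c)|-2\eta-|x|/2\big)-y\Big)\ge Q+|x|\,(\gamma j/4-y), \tag{12}$$

where $c$ is here the opponent's cooperative action.

Put $\ell=L-2\beta h$. Consider the successive weights before the score first reaches $\ell$. Apply (12) from each of them to the last one, using $|x|\ge h^{-2}$ and $y=O(h)$. This shows that the sum of $e^{Q}$ over these weights is $O(h^2e^\ell)$. So the score reaches $\ell$ within $O(h^3L^{-2\beta}/\rho)$ rounds, and hence before time $n$.

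For $w_k$, (12) shows that the score afterwards stays above $\ell-o(h)$. For an extra column $j$, apply (6) from the hitting time with $y=\beta h/(2|B_{1j}|)$. Outside an event of probability $O(L^{-\delta})$, (12) then keeps its score above $\ell-\beta h$. This proves (10).

### Step 2: Tools for the war

For $a\in\{w_2,w_3,w_4\}$ and for the extra columns, put $d_a=h/|R_{a,n}|$. Put $T=nd_2$. By Step 1,

$$\frac1{2L\sqrt h}\le d_k\le\frac{\sqrt h}L,\qquad d_3\asymp_\kappa d_2,\qquad d_4\asymp_\kappa\sqrt M\,d_2.$$

An extra column has $|R_{a,n}|=O(L)$, so $d_4=o(d_a)$. The war will last $O(T)$ rounds. It therefore fits in the window of $nL^{-9/10}$ rounds after time $n$. In this window, (9) gives $|x_c|=O(L^{-9/10})$.

Call an action *heavy* if its weight is at least $L^{10}$. Up to time $n^{21}$, the sample of a heavy action is within $L^{-4}$ of its mean by (G1). One play moves that mean by $O(L^{-9})$ by (G2). The cooperative actions are heavy.

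**Dormancy.** Call $w_2,w_3,w_4$ and the extra columns *dormant* until their first play after time $n$. For a dormant action,

$$\tfrac12\nu_a\big(|x_a|-d_a/2\big)^2\ge Q_a-h/2.$$

By (10), its sample exceeds $-d_a/2$ with probability $O(\rho L^{0.53})$ in each round. Discard the event that this happens in the window. Its probability is $O(L^{-1/3})$.

Thus *a dormant action is not played while $x_c\ge-d_a/3$*. Player 2's cooperative mean will stay above $-6d_4$. So no extra column is played during the war.

**Ignition.** Let $k\ge2$. Suppose that after time $n$, $w_k$ is played only when the opponent is nearly pure at $w_{k-1}$. Suppose also that, from some time on, all other means of its owner are at most $-3d_k$. Then *$w_k$ becomes heavy within $o(T)$ further rounds, with mean at least $1/2$*.

To see this, note that by (8) its total never falls more than $O(h)$ below $R_{k,n}$. Its total is positive after $L^{1+o(1)}$ plays and remains so. Until then, the argument of $\bar\Phi$ in (4), with $m=-3d_k$, is at most

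$$z=\frac{|R_{k,n}|+O(h)-3d_k\nu_{k,n}}{\sqrt{\nu_{k,n}}},\qquad\text{where}\quad \frac{z^2}2=Q_{k,n}-3h+o(h).$$

So its probability is at least a constant times $\rho L^{2.9}$. Afterwards its probability is at least $2^{-K-1}$. By (G3), the whole process takes at most $nL^{-1.8}=o(T)$ rounds. The bound on its mean follows from (8).

**Leading.** Say that $w_k$ *leads* if it is heavy, $x_k>L^{-2}$, and each other core action of its owner is either dormant or heavy with mean at most $L^{-3}$. Its owner is then nearly pure at $w_k$ and plays no other core action.

**Sinking.** Suppose that $a$ is heavy, that $|x_a|\le L^{-1/2}$ initially, and that the opponent stays nearly pure at an action $b$ with $u(a|b)\le-1$. By (8), $x_a$ never rises by more than $L^{-3}$.

If $a=w_k$ and initially $\nu_k=O(T)$, then also:

1. Just after a play of $w_k$, we have $x_k\ge x_c-L^{-3}$.
2. Just after a play of its owner's cooperative action, we have $x_k\le x_c+L^{-3}$.
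3. The action $w_k$ is played only $o(T)$ times.

The first two statements follow by comparing samples. For the third, statement 1 and $|x_c|\le L^{-1/2}$ allow $R_k$ to fall by only $O(L^{-1/2}\nu_k)$. By (8), $j$ plays lower it by at least $j/2-O(L)$.

### Step 3: The war

After time $n$, Player 2 initially remains nearly pure at $c_2$. By (8), $Q_1\le L/2+o(h)$ until $x_1$ becomes positive, which takes $O(Lh^{3/2})$ plays. Inequality (4) gives $\varphi_{w_1}\ge e^{-0.6L}$ until $w_1$ is heavy.

Thus $w_1$ becomes heavy within $e^{0.7L}=o(T)$ rounds, with mean at least $1/2$. Both cooperative means are still $O(n^{-1/3})$, so $w_1$ leads.

For $k=1,2,3$, the war now has two stages:

- *Solo $k$* lasts until $w_{k+1}$ is heavy.
- *Duel $k$* follows and lasts until $x_k\le L^{-2}$.

A final stage, *solo 4*, lasts until $x_4\le L^{-2}$. We claim that the stages are as follows.

| Stage | Profile in all but $o(T)$ rounds | Length | Total at the end |
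|---|---|---|---|
| solo 1 | $(w_1,c_2)$ | $\asymp T$ | $R_1\asymp T$ |
| duel 1 | $(w_1,w_2)$ | $\asymp T/M^2$ | $R_2\asymp T/M^2$ |
| solo 2 | $(c_1,w_2)$ | $O_\kappa(T/M^4)$ | $R_2\asymp T/M^2$ |
| duel 2 | $(w_3,w_2)$ | $\asymp T/M^2$ | $R_3\asymp T/M^2$ |
| solo 3 | $(w_3,c_2)$ | $O_\kappa(T/M^{7/2})$ | $R_3\asymp T/M^2$ |
| duel 3 | $(w_3,w_4)$ | $\asymp T/M^3$ | $R_4\asymp T/M^3$ |
| solo 4 | $(c_1,w_4)$ | $\asymp T/M^3$ | |

*Solo $k$, for $k\le3$.* Suppose that $w_k$ leads, and consider the other player. Her cooperative mean starts in $[-d_{k+1}/4,\,L^{-3}]$. For $k=1,2$ it starts at $O(n^{-1/3})$. For $k=3$ it has the value left by solo 1, which is at least $-5d_2>-d_4/4$ for large $M$.

She plays her cooperative action in all but $o(T)$ rounds, for these reasons:

- $w_{k+1}$ is played at most $L^{10}$ times;
- $w_{k-1}$ sinks when $k\ge2$;
- $w_4$ stays dormant when $k=1$;
- extra actions are played $O(L)$ times.

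Her cooperative weight is $(1+o(1))n$. By (8), her cooperative mean therefore falls at rate $\asymp|u(c|w_k)|/n$, up to an error $o(d_2)$.

By dormancy, the stage cannot end before this mean falls below $-d_{k+1}/3$. If it reaches $-4d_{k+1}$, sinking keeps all her means other than $x_{k+1}$ below $-3d_{k+1}$. Ignition then ends the stage within $o(T)$ rounds. Hence, at the end of solo $k$,

$$x_c\in[-5d_{k+1},-d_{k+1}/4],\qquad x_{k-1}\in[-6d_{k+1},-d_{k+1}/5]\quad\text{if }k\ge2. \tag{13}$$

This gives the three solo lengths in the table. It also shows that $w_{k+1}$ now leads.

It remains to check that $w_k$ leads throughout its solo. We use (G2) for the errors $\xi$.

- For $k=1$, the action $w_1$ meets only $c_2$ during the first $\Theta(T)$ rounds. Afterwards it meets another action at most $L^{10}$ times. So its mean stays above $1/4$, and $R_1\asymp T$ at the end.
- For $k=2,3$, its total starts at $\asymp T/M^2$ and loses $O_\kappa(T/M^{7/2})+o(T)$. For large $M$, this is less than one percent.

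*Duel $k$.* Both $w_k$ and $w_{k+1}$ lead. By (8), $R_k$ falls at rate $\asymp|u(w_k|w_{k+1})|$ until it is $o(T)$. Meanwhile $R_{k+1}$ grows at rate $\asymp1$, and $x_{k+1}$ stays above $1/4$. This gives the three duel rows. The other core actions are not played, so their means do not change.

*Solo 4.* The action $w_4$ leads, and both $w_1$ and $w_3$ sink. So Player 1 plays $c_1$ in all but $o(T)$ rounds, and the stage lasts $\asymp T/M^3$ rounds.

Her cooperative mean starts in $[-5d_3,-d_3/4]$. By (8), it never falls by more than $L^{-3}$. Sinking, applied in particular at the first play of $c_1$, shows that the stage ends with

$$x_1,x_3\in[-6d_3,-d_3/5]. \tag{14}$$

The total of $c_1$ starts at no less than $-O_\kappa(T)$ and gains $\asymp M^4\cdot T/M^3=MT$. For large $M$, it ends above $T$.

### Step 4: Recovery and renewal

Continue until time $t'=n^{21}$. As long as Player 2 has made only $o(T)$ further non-cooperative plays, (G4) keeps Player 1's cooperative mean above $-O(n^{-1/3})$. By (14), Player 1 is then nearly pure at $c_1$ and plays neither $w_1$ nor $w_3$.

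In turn, $w_2$ and $w_4$ sink, so they are played only $o(T)$ times. The extra columns are played $O(L)$ times. Both descriptions therefore persist until $t'$.

Player 2's cooperative mean starts in $[-5d_4,-d_4/4]$. By (G4), it stays above $-5d_4-O(n^{-1/3})$. Sinking, applied again at the first cooperative play, gives

$$x_2,x_4\in[-6d_4,-d_4/5]\qquad\text{at time }t'. \tag{15}$$

The table gives the weights at time $t'$:

$$\nu_1\asymp T,\qquad\nu_2\asymp\nu_3\asymp T/M^2,\qquad\nu_4\asymp T/M^3.$$

The constants here are absolute, because solos 2 and 3 contribute less than one percent for large $M$. We can therefore fix $\kappa$, independently of $M$, so that the last truce condition holds again.

Combining these weights with (14) and (15) gives

$$Q_1\asymp_\kappa Td_2^2,\qquad Q_2\asymp_\kappa Td_2^2/M,\qquad Q_3,Q_4\asymp_\kappa Td_2^2/M^2.$$

Put $L'=Q_1=nL^{-3+o(1)}$ and $h'=\log L'=(1+o(1))L$. For large $M$, and then large $L$, we obtain

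$$\frac{L'}{h'}\le Q_k\le\frac{L'}2\quad(k=2,3,4),\qquad \frac{\nu_k}{L'}=L^{2+o(1)}\in[h',h'^3],\qquad L'^{20}\le t'\le L'^{22}.$$

Thus $t'$ is a truce of size $L'\ge e^{L/2}$.

### Step 5: Conclusion

During a quiet phase, $D_t=O(Lh^3+\log t)$ and $t\ge L^{20}$. Hence $D_t/t\le t^{-9/10}$.

For $n\le t\le t'$, we have $D_t/t=O(T/n)\le L^{-1+o(1)}$ and $\log t=\Theta(L)$. So $D_t/t\le(\log t)^{-1+o(1)}$ throughout.

Extra columns were played only during quiet phases and recoveries, when Player 1 was nearly pure at $c_1$. This verifies both background facts.

For large $k_0$, (G1)–(G4) fail with conditional probability at most $1/4$. The sizes satisfy $L'\ge e^{L/2}$, so for a large initial size the discarded events have total probability at most $1/4$. The cycles therefore continue forever with conditional probability at least $1/2$. The initial history has positive probability, which proves the theorem. ∎

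## Appendix D. Proof of Corollary 1

Let $-m$ be the smallest payoff in $G_0$. Add the six core actions with the blocks displayed in Assumption 2(a), taking $M\ge M_0$. Define the remaining payoffs as follows.

- Against any old column, the rows $c_1,w_1,w_3$ pay Player 1 the amounts $-m-2,\,-m-1,\,-m-3$. They pay Player 2 the amounts $-\frac12,\,2,\,-\frac12$.
- An old row against a core column pays Player 1 the amount $-2$ and Player 2 the amount $-m-1$.

Assumption 2 holds. By Theorem 2 and the strong law, both average payoffs converge to $0$ with positive probability.

Strict dominance removes the new actions in this order:

1. $w_2$, by any old column;
2. $w_3$, by $c_1$;
3. $w_4$, by any old column;
4. $c_1$, by $w_1$;
5. $c_2$, by any old column;
6. $w_1$, by any old row.

What remains is $G_0$. ∎
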